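# Finite Combinations of Epsilon Scalings and a Characterization of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an elliptical distribution, the uncertainty set of the Conditional Value-at-Risk (CVaR) at one level can be scaled around the mean to give the set at any other level. We ask whether finite combinations of scalings are exact for more distributions. We consider distributions on a convex body in dimension $d\ge2$ whose density is positive on the body and extends to an entire function, such as uniform and truncated normal distributions. In this class only elliptical distributions admit exact finite combinations, even if exactness is required only on an arbitrarily short interval of levels. In particular, a convex body is an ellipsoid if the support functions of its Ulam floating bodies span a finite-dimensional space over some interval of levels. No smoothness or symmetry of the body is assumed. The theorem fails if the density is only required to be holomorphic on a prescribed bounded neighborhood of the body.

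*Keywords:* Risk measures; Uncertainty sets; Elliptical distributions; Floating bodies

## 1. Introduction

A distortion risk measure, restricted to the affine functions of a random vector, is described by a convex uncertainty set. Lagos et al. study these sets for non-atomic distributions, together with their *epsilon scalings* around the mean. For elliptical distributions they observe that CVaR at a small level, which is hard to estimate, is exactly an epsilon scaling of CVaR at level $1/2$. They also note that this fails for the uniform distribution on a cube.

A natural repair is to combine scalings of several base measures, with coefficients that depend on the target level but not on the portfolio. We ask when such a combination can be exact. Suppose that the distribution lives on a convex body in dimension at least two, and that its density is positive on the body and extends to an entire function. We show that exactness on any interval of levels forces the distribution to be elliptical, in which case one scaling suffices. The result concerns exact identities and gives no bounds on approximation errors.

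The uncertainty sets of CVaR are the zonoid trimmed regions of the distribution. For uniform distributions they are the Ulam floating bodies of Huang et al. (2019); see Molchanov and Turin (2021). Exactness of one scaling at all levels leads to the classical setting of Eaton (1981).

The closest geometric results concern bodies homothetic to their convex floating bodies. Schütt and Werner (1994) and Werner and Ye (2011) treat small levels. Stancu (2026) treats one arbitrary level for symmetric planar bodies and symmetric bodies of revolution. As reported there, Fish, Ryabogin, Sun and Yaskin showed that homothety over an interval of levels characterizes ellipses. In higher dimensions they need a smooth symmetric body and an interval ending at $1/2$. Our Corollary 6.1 removes the smoothness and the restriction on the interval from the latter result, and replaces homothety by finite-dimensionality. Its version for Ulam floating bodies does not need symmetry either.

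A related line of work studies bodies whose section or cap volumes are polynomial (Koldobsky et al., 2017), algebraic (Vassiliev, 2015; Shan, 2026) or separable (Yaskin and Zawalski, 2023). Those results assume a smooth boundary. Our hypothesis is instead separability of the *inverse* of the cap volume.

Section 2 collects background, and Section 3 states the theorem and studies the coefficients of a finite combination. Section 4 passes from an interval of levels to all levels. It adapts the microlocal approach to Radon transforms (Boman and Quinto, 1987) and the proof of Kashiwara's watermelon theorem (see Hörmander, 1990) to a quasianalytic class. Section 5 continues the marginal densities to complex portfolios, in the tradition of Nilsson (1964) and Vassiliev (2015). Section 6 finishes the proof by counting zeros and poles, a step related to the valuation argument of Yaskin and Zawalski (2023). It also gives consequences and a counterexample.

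## 2. Notation and Background

An apostrophe denotes transposition. We write $c$ and $C$ for positive constants that may change from line to line. Except in Example 6.1, we make the following assumption.

**Assumption A.** *We have $d\ge2$, and $K\subset\mathbb R^d$ is compact and convex with nonempty interior. The law $\mathbb P$ of the random vector $\tilde\omega$ has density $p\mathbf 1_K$, where $p$ is entire on $\mathbb C^d$ and positive on $K$.*

### 2.1. Quantiles and Uncertainty Sets

For $x\ne0$, let $A(x,\cdot)$ be the density of $x'\tilde\omega$ and let $Q_x$ be its quantile function. The function $\mathbb P(x'\tilde\omega\le t)$ is $C^1$ in $(x,t)$ wherever the hyperplane $x'\omega=t$ meets $\operatorname{int}K$. Its $t$-derivative is $A>0$, and its $x$-gradient is $-A$ times the $p$-weighted barycenter of the section (e.g. Stancu, 2026, Proposition 1). Hence $Q_x(u)$ is $C^1$ in $(x,u)$, and

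$$\partial_uQ_x(u)=\frac1{A(x,Q_x(u))},\qquad \nabla_xQ_x(u)\in\operatorname{int}K.\tag{1}$$

Let $\mathcal V$ be the space of affine functions of $\tilde\omega$. The uncertainty set $\mathcal U(\rho)$ of a distortion risk measure $\rho$ has support function $x\mapsto\rho(x'\tilde\omega)$. The epsilon scaling of $\rho$ is $\epsilon\rho+(1-\epsilon)\mathbb E$. We have

$$\mathrm{CVaR}_\delta(x'\tilde\omega)=\frac1\delta\int_{1-\delta}^1Q_x(u)\,du.\tag{2}$$

We call $\mathbb P$ *elliptical* if an invertible affine image of it is invariant under all orthogonal maps.

### 2.2. The Denjoy Class

Let $\mathcal D$ be the class of smooth functions $g$ that satisfy, on each compact subset of their domain,

$$|\partial^\alpha g|\le C^{n+1}\,n!\,\log^n(n+e),\qquad n=|\alpha|.$$

This class contains the analytic functions and is closed under products, composition, and implicit and inverse functions. It is also *quasianalytic*: a function of class $\mathcal D$ on an interval that vanishes on a subinterval is zero. See Bierstone and Milman (2004, Section 4).

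We use a standard substitute for cutoff functions (Hörmander, 1990, Section 1.3), whose link with $\mathcal D$ goes back to Rudin (1962). Fix $\beta>0$ and put $H_N=\sum_{j\le N}1/j$. Let $k_N$ be the convolution of the uniform densities on the centered intervals of radii $\beta/(jH_N)$, $j=1,\dots,N$. Then $k_N$ is supported in $[-\beta,\beta]$, and for bounded smooth $g$,

$$|(g*k_N)^{(n)}|\le n!\,(H_N/\beta)^n\sup|g|,\qquad n\le N.\tag{3}$$

We detect regularity with the following form of the Fourier–Bros–Iagolnitzer criterion.

**Lemma 2.1.** *Let $\varphi$ be bounded, measurable and compactly supported on $\mathbb R^m$, and continuous near $z_*$. Put*

$$T(z_0,\zeta,\lambda)=\int\varphi(z)\Big(1-\tfrac i2\zeta'(z-z_0)\Big)e^{-\lambda|z-z_0|^2/2-i\lambda\zeta'(z-z_0)}\,dz.$$

*Let $j\in\{1,2\}$. Suppose that $|T|\le C\exp(-c\lambda/\log^j\lambda)$ for all $\lambda\ge2$, all unit $\zeta$ and all $z_0$ near $z_*$. Then $\varphi$ is smooth near $z_*$, and it is of class $\mathcal D$ there if $j=1$.*

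*Proof.* Lebeau's inversion formula states that, as distributions,

$$\varphi(z_0)=(2\pi)^{-m}\int_0^\infty\!\!\int_{S^{m-1}}T(z_0,\zeta,\lambda)\,\lambda^{m-1}\,d\zeta\,d\lambda.$$

Indeed, differentiating in $\Lambda$ shows that the integral over $\lambda\le\Lambda$ is the convolution of $\varphi$ with $(2\pi)^{-m}e^{-\Lambda|z|^2/2}\int_{|\xi|\le\Lambda}e^{i\xi'z}d\xi$. The Fourier transform of this kernel tends boundedly to $1$.

The function $T$ is entire in $z_0$, and $|T|\le Ce^{C\lambda|\operatorname{Im}z_0|}$ on a complex neighborhood of $z_*$. Apply the two-constants theorem to $\log|T|-C\lambda|\operatorname{Im}z_0|$ on half-discs with real diameters. It shows that the assumed bound persists, with a smaller $c$, for $|\operatorname{Im}z_0|\le c/\log^j\lambda$. By Cauchy's estimates, the derivatives of $T$ of order $n$ in $z_0$ are at most $C^{n+1}n!\,(\log\lambda)^{jn}e^{-c\sqrt\lambda}$. Integrating, and splitting the integral at $\lambda=(n+e)^4$, gives $|\partial^\alpha\varphi|\le C^{n+1}n!\log^{jn}(n+e)$. ∎

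## 3. Distributions of Finite Rank

**Definition 3.1.** *We say that $\mathbb P$ has* finite rank *on a nonempty open interval $J\subseteq(0,1)$ if the functions $Q_x|_J$, $x\neq0$, span a finite-dimensional space.*

Equivalently, the functions $x\mapsto Q_x(u)$, $u\in J$, span a finite-dimensional space. In this case we choose quantile functions $f_j=Q_{x^j}$, $j=1,\dots,r$, whose restrictions to $J$ form a basis. We then write

$$Q_x(u)=a(x)'f(u),\qquad u\in J.\tag{4}$$

The map $a$ is continuous, being a linear function of finitely many values $Q_x(u_i)$.

**Theorem 3.2.** *Under Assumption A, the following are equivalent for every nonempty open interval $\Delta\subseteq(0,1)$.*

1. *There are distortion risk measures $\rho_1,\dots,\rho_m$ such that, for each $\delta\in\Delta$, some real numbers $\epsilon_1,\dots,\epsilon_m$ satisfy*
$$\mathrm{CVaR}_\delta=\sum_j\epsilon_j\rho_j+\Big(1-\sum_j\epsilon_j\Big)\mathbb E\quad\text{on }\mathcal V.$$
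2. *The support functions of the sets $\mathcal U(\mathrm{CVaR}_\delta)$, $\delta\in\Delta$, span a finite-dimensional space.*
3. *$\mathbb P$ has finite rank on $1-\Delta$.*
4. *$\mathbb P$ is elliptical.*

*If they hold, then $K$ is an ellipsoid and one can take $m=1$.*

Statement 4 implies statement 1 with $m=1$ by Lemma 3.4 of Lagos et al., and 1 clearly implies 2. To obtain 3 from 2, differentiate $\delta\,\mathrm{CVaR}_\delta$ in $\delta$ using (2), and note that a finite-dimensional space of functions is closed under pointwise limits. It remains to prove that 3 implies 4. We start with the coefficients in (4).

**Lemma 3.3.** *Suppose that $\mathbb P$ has finite rank on $J$.*

*(a) If $J=(0,1)$, then $a$ is analytic and locally semialgebraic on $\mathbb R^d\setminus\{0\}$, and a nonzero polynomial vanishes on $\partial K$.*

*(b) For any $J$, the map $a$ is of class $\mathcal D$ on $\mathbb R^d\setminus\{0\}$.*

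*Proof.* Fix $x_0\ne0$. The function $Q_{x_0}$ is a homeomorphism onto its image, and the $f_j$ are independent. Hence the vectors $\int_J\chi(Q_{x_0}(u))f(u)\,du$ span $\mathbb R^r$ as $\chi$ ranges over $C_c^\infty(Q_{x_0}(J))$. If $J=(0,1)$, Weierstrass' theorem gives the same conclusion for polynomial $\chi$. Choose $\chi_1,\dots,\chi_r$ that give a basis, taking polynomials in case (a) and compactly supported functions in case (b).

(a) Let $\psi_i$ be a primitive of $\chi_i$, and define

$$M_i(a)=\int_0^1\psi_i(a'f(u))\,du,\qquad P_i(x)=\mathbb E\,\psi_i(x'\tilde\omega).$$

The maps $M$ and $P$ are polynomial, $M(a(x))=P(x)$, and $DM(a(x_0))$ is invertible. Since $a$ is continuous, the inverse function theorem gives the first claim.

Letting $u\to1$ in (4) shows that the support function $h_K$ is a linear combination of the $a_j$. Hence $\partial K=\nabla h_K(S^{d-1})$ is semialgebraic. It has empty interior, so a nonzero polynomial vanishes on it.

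(b) Let $\psi_{i,N}$ be a primitive of $\chi_i*k_N$. For small $\beta$ there is a compact interval $J_0\subset J$ such that the supports of all $\chi_i*k_N$ lie in $Q_x(J_0)$ for all $x$ near $x_0$. Define $M_N$ and $P_N$ as above, using $\psi_{i,N}$ and integrating only over $J_0$ in $M_N$. Near $x_0$ we then have

$$M_N(a(x))=P_N(x)+\text{constant}.$$

If $\beta$ is small, then $DM_N$ has a bounded inverse near $a(x_0)$, uniformly in $N$. In particular $a$ is smooth.

Fix $x$ near $x_0$, and consider the rescaled maps

$$v\mapsto H_N\big[M_N(a(x)+v/H_N)-M_N(a(x))\big],\qquad w\mapsto H_N\big[P_N(x+w/H_N)-P_N(x)\big].$$

By (3), their derivatives of order $1\le n\le N$ are at most $C^nn!$. Their Taylor polynomials of degree $N$ are therefore uniformly bounded on a fixed complex ball. Invert the first polynomial holomorphically and compose with the second. This gives a uniformly bounded holomorphic map on a fixed ball, with the same $N$-jet as $w\mapsto H_N[a(x+w/H_N)-a(x)]$. Cauchy's estimates yield $|\partial^\alpha a(x)|\le C^{N+1}N!\,H_N^{N-1}$ for $|\alpha|=N$. ∎

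## 4. From an Interval of Levels to All Levels

In this section $\mathbb P$ has finite rank on $J$. We show that this forces $\partial K$ to be of class $\mathcal D$, so that (4) propagates by quasianalyticity.

Fix $\omega_*\in\partial K$. Put $u(x)=\mathbb P(x'\tilde\omega\le x'\omega_*)$, which is continuous for $x\ne0$. A quantity is *negligible* if it is $O(e^{-c\lambda/\log\lambda})$ as $\lambda\to\infty$. An *amplitude of radius $R$* is a family of smooth functions $b=b_\lambda$, supported in the ball of radius $R$ about $\omega_*$, such that

$$|\partial^\alpha b|\le C^{n+1}n!\log^n\lambda,\qquad n=|\alpha|\le\lambda.$$

By (3), we obtain amplitudes by convolving a smooth cutoff with $k_{\lceil\lambda\rceil}$ in each variable. The product of an amplitude with a function analytic near the closed ball is again an amplitude.

**Lemma 4.1.** *Let $\Xi$ be a compact set of nonzero vectors with $u(\Xi)\subset J$. There is $R>0$ such that $\mathbb E[b(\tilde\omega)e^{-i\lambda x_0'\tilde\omega}]$ is negligible for every amplitude $b$ of radius $R$. The estimate is uniform over $x_0$ within distance $R$ of $\Xi$, and over amplitudes with a common constant $C$.*

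*Proof.* By compactness it suffices to treat $x_0$ near one point $x_*\in\Xi$. Translate so that $\omega_*=0$, which subtracts a linear function of $x$ from $Q_x(u)$. With $u_*=u(x_*)$ we then have $Q_{x_*}(u_*)=0$. Fourier inversion gives

$$\mathbb E\big[b(\tilde\omega)e^{-i\lambda x_0'\tilde\omega}\big]=\Big(\frac\lambda{2\pi}\Big)^d\int_0^1\!\!\int_{\mathbb R^d}\hat b(\lambda(x_0-x))\,e^{-i\lambda Q_x(u)}\,dx\,du.\tag{5}$$

For complex $\xi$ and $0\le n\le\lambda$, integration by parts gives

$$|\hat b(\xi)|\le Ce^{R|\operatorname{Im}\xi|}\,(Cn\log\lambda/|\xi|)^n.$$

Given $\kappa>0$, take $n$ to be the integer part of a small multiple of $\lambda/\log\lambda$. Then $e^{-R|\operatorname{Im}\xi|}|\hat b(\xi)|$ is negligible for $|\xi|\ge\kappa\lambda$, and so is its integral over the real $\xi$ in this range. We may therefore restrict the inner integral in (5) to any fixed neighborhood of $x_*$, provided that $R$ is small.

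We choose this neighborhood to be a union of segments along which $Q_x(u)$ has derivative bounded away from zero. There are two cases.

- By (1), the vector $\nabla_xQ_{x_*}(u_*)$ lies in $\operatorname{int}K$, so it is nonzero. Let $v$ be its unit direction. There are $\gamma>0$, a compact interval $J_*\subset J$ with $u_*$ in its interior, and a box around $x_*$ with an edge parallel to $v$, such that $v'\nabla_xQ_x(u)\ge\gamma$ on the box for $u\in J_*$. For these $u$ we use the box and segments parallel to $v$.
- For $u\notin J_*$, monotonicity in $u$ gives $|Q_x(u)|\ge\gamma|x|$ for $x$ near $x_*$, after decreasing $\gamma$. For these $u$ we use a small truncated cone around $x_*$ and radial segments, on which $Q_x(u)$ is linear.

Take $R\le\gamma/4$. In both cases, Fubini's theorem leaves integrals

$$\int_{\tau_1}^{\tau_2}B(\tau)e^{-i\lambda\psi(\tau)}\,d\tau.$$

Here $B$ is entire and $|B(\tau+i\sigma)|\le Ce^{R\lambda|\sigma|}$ for $\tau_1\le\tau\le\tau_2$ and $|\sigma|\le1$. At $\tau=\tau_1,\tau_2$ the constant $C$ can be replaced by a negligible factor. The real phase $\psi$ satisfies uniform bounds of class $\mathcal D$ by Lemma 3.3(b), and $|\partial_\tau\psi|\ge\gamma$. We treat $\partial_\tau\psi\ge\gamma$, the other sign being symmetric.

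Put $n=\lfloor\lambda\rfloor$ and extend the phase by

$$\Psi(\tau-i\sigma)=\sum_{k\le n}\psi^{(k)}(\tau)\frac{(-i\sigma)^k}{k!},\qquad 0\le\sigma\le\sigma_0=\frac c{\log\lambda}.$$

For small $c$ and large $\lambda$, the bounds on $\psi$ give

$$\operatorname{Im}\Psi\le-\gamma\sigma+C\sigma^2\le-\gamma\sigma/2,\qquad |\bar\partial\Psi|\le C2^{-n}.$$

Apply the Cauchy–Green formula to $Be^{-i\lambda\Psi}$ on this rectangle. The side $\sigma=\sigma_0$ contributes $O(e^{-\gamma\lambda\sigma_0/4})$, the two short sides are negligible, and the area term is $O(\lambda2^{-n})$. ∎

**Proposition 4.2.** *The boundary of $K$ is locally the graph of a function of class $\mathcal D$.*

*Proof.* Choose orthonormal coordinates $\omega=(z,y)\in\mathbb R^{d-1}\times\mathbb R$ in which $K$, near $\omega_*=(z_*,y_*)$, is the epigraph of a convex Lipschitz function $\varphi$. For $z_0$ near $z_*$, a subgradient $\ell\in\partial\varphi(z_0)$ and a unit vector $\zeta\in\mathbb R^{d-1}$, put

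$$x(\eta)=(\zeta,0)+\eta(-\ell,1).$$

This vector is never zero. If $z_0=z_*$, then $(-\ell,1)$ is an inner normal at $\omega_*$. In that case $u(x(\eta))$ tends to $0$ as $\eta\to+\infty$ and to $1$ as $\eta\to-\infty$, so it lies in $J$ on some interval.

The set $S^{d-2}\times\partial\varphi(z_*)$ is compact and $\partial\varphi$ is upper semicontinuous. Hence there are finitely many nondegenerate intervals and a set $\Xi$ as in Lemma 4.1 with the following property: for all $z_0$ near $z_*$ and all $\ell,\zeta$, we have $x(\eta)\in\Xi$ throughout one of these intervals.

Take $R$ from Lemma 4.1. Decrease it so that, on the closed ball of radius $R$, the epigraph description holds and $p>0$. Let $\chi$ be a convolved cutoff of radius $R$ that equals $1$ on the ball of radius $R/2$. Both $\chi$ and $\partial_y\chi$ are amplitudes. With $w(z)=1-\frac i2\zeta'(z-z_0)$, define

$$I(x)=\int\chi(z,\varphi(z))\,\varphi(z)\,w(z)\,e^{-\lambda|z-z_0|^2/2-i\lambda x'(z,\varphi(z))}\,dz.$$

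Integration in $y$ shows that

$$I(x)=-\int_K\partial_y\big[\chi(\omega)\,y\,e^{-i\lambda x'\omega}\big]\,w(z)\,e^{-\lambda|z-z_0|^2/2}\,d\omega.$$

Write $d\omega=d\mathbb P/p$. Write the Gaussian factor as the average of $e^{-i\lambda\theta'(z-z_0)}$ over a centered normal vector $\theta$ with independent coordinates of variance $1/\lambda$. The event $|\theta|>R$ has exponentially small probability, and Lemma 4.1 applies on its complement. So $I(x)$ is negligible for $x\in\Xi$.

We now transfer this estimate to $x(0)$. Consider the entire function

$$F(\eta)=e^{i\lambda x(\eta)'(z_0,\varphi(z_0))}I(x(\eta)).$$

Its integrand depends on $\eta$ only through $e^{-i\lambda\eta D(z)}$, where

$$D(z)=\varphi(z)-\varphi(z_0)-\ell'(z-z_0)\ge0.$$

Thus $|F|\le C$ for $\operatorname{Im}\eta\le0$. As $F$ is negligible on one of our real intervals, the Poisson inequality makes it negligible on the disc $|\eta+2i|\le1$.

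Let $0<h\le1$. On the half-plane $\operatorname{Im}\eta\le h$ we have $|F|\le Ce^{\lambda m(h)}$, where

$$m(h)=\sup_z\big(hD(z)-|z-z_0|^2/2\big)\ge0$$

and $z$ ranges over the domain of integration. The Green function of this half-plane with pole $-2i$ is at most $\log7$ on the boundary of the disc, and equals $\log(1+h)$ at $0$. The maximum principle outside the disc therefore gives

$$\log|F(0)|\le C+\lambda m(h)-ch\,\frac\lambda{\log\lambda}.\tag{6}$$

Up to an error $O(e^{-c\lambda})$, the value $F(0)$ is the transform $T$ of Lemma 2.1 for the restriction of $\varphi$ to a small ball about $z_*$. All estimates are uniform in $\zeta$ and in $z_0$ near $z_*$.

We use (6) twice. First, $D(z)\le C|z-z_0|$ gives $m(h)\le Ch^2$. Taking $h$ to be a small multiple of $1/\log\lambda$, we obtain the hypothesis of Lemma 2.1 with $j=2$. Hence $\varphi$ is smooth near $z_*$.

Next, repeat the argument with a smaller $R$. Now $D(z)\le C|z-z_0|^2$, so $m(h)=0$ for some fixed $h>0$. Then (6) gives the hypothesis of Lemma 2.1 with $j=1$. ∎

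**Corollary 4.3.** *$\mathbb P$ has finite rank on $(0,1)$.*

*Proof.* Fix $x\neq0$ and a point $t_0$ in the range of $Q_x$. For $t$ near $t_0$, choose $o(t)\in\operatorname{int}K$ affine in $t$, with $x'o(t)=t$. The ray from $o(t)$ in a unit direction $\theta\perp x$ meets $\partial K$ transversally. By Proposition 4.2 and the implicit function theorem, its length $L(t,\theta)$ inside $K$ is of class $\mathcal D$. Hence so is

$$A(x,t)=\frac1{|x|}\int_{S^{d-1}\cap x^\perp}\int_0^1p\big(o(t)+\tau L\theta\big)\,L^{d-1}\tau^{d-2}\,d\tau\,d\theta$$

as a function of $t$. By the inverse function theorem, every $Q_x$ is of class $\mathcal D$ on $(0,1)$. The function $Q_x-\sum_ja_j(x)Q_{x^j}$ vanishes on $J$, so it vanishes on $(0,1)$. ∎

## 5. Complex Continuation of the Marginal Densities

By Corollary 4.3 and Lemma 3.3(a), finite rank on an interval forces $\partial K$ to be algebraic. We now show that, for such a body, $A$ cannot blow up when it is continued along a generic complex line of portfolios, except over finitely many points of that line.

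Let $E\subset\mathbb C$ be finite and put $Y=\mathbb C\setminus E$. For $k=1,\dots,d$, let $q_k$ be a polynomial in $z_1,\dots,z_k$ that is monic in $z_k$. Its coefficients are real rational functions of $s$ without poles in $Y$. Put

$$U_k=\{(s,z_1,\dots,z_k)\in Y\times\mathbb C^k:\ q_k\ne0\}.$$

We call these data a *tower* if, for $k\ge2$, the roots of $q_k(w,\cdot)$ are simple for all $w\in U_{k-1}$.

A *cell* is a point or a semialgebraic set that is semialgebraically homeomorphic to an open cube. Every semialgebraic set has a finite partition into cells compatible with any finite family of semialgebraic subsets (Bochnak et al., 1998, Section 2.3).

**Definition 5.1.** *A holomorphic germ at a point of $U_k$ is* tame *if the following hold.*

*(T1) It continues analytically along every path in $U_k$.*

*(T2) If $Z$ is a cell and $\pi:Z\to U_k$ is continuous and semialgebraic, with image relatively compact in $Y\times\mathbb C^k$, then every branch of the germ along $\pi$ is bounded.*

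A branch along $\pi$ is a continuously varying choice of continuations at the points $\pi(\zeta)$, $\zeta\in Z$. Cells are simply connected, so a choice at one point extends uniquely to a branch. Sums and continuations of tame germs are tame.

Let $k\ge2$ and $w_0\in U_{k-1}$. Suppose that the open segment between two distinct roots $\alpha(w_0),\beta(w_0)$ of $q_k(w_0,\cdot)$ contains no root. Given a tame germ $F$ continued along this segment, we call

$$w\mapsto\int_{\alpha(w)}^{\beta(w)}F(w,z)\,dz$$

a *segment integral* at $w_0$.

**Lemma 5.2.** *Segment integrals are tame germs in $U_{k-1}$.*

*Proof.* On a small ball about $w_0$ the roots are holomorphic and semialgebraic, and the open segment stays free of roots. Substitute $z=\alpha+\tau(\beta-\alpha)$. The integrand is holomorphic in $w$, and by (T2) it is bounded on the product of the ball with $(0,1)$. So the integral is holomorphic.

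For (T1), fix $w_1\in U_{k-1}$ and a pair of roots $\alpha,\beta$. Let $\alpha=\gamma_0,\gamma_1,\dots,\gamma_m=\beta$ be the roots on the closed segment between them at $w_1$, listed in order. On a small ball $N$ about $w_1$, the real parts of $(\gamma_i-\alpha)/(\beta-\alpha)$ remain strictly increasing, and no other root enters the convex hull of the $\gamma_i$. We choose one ball that works for all pairs.

Suppose that the open segment from $\alpha(w)$ to $\beta(w)$ is free of roots for some $w\in N$. In the coordinate $(z-\alpha)/(\beta-\alpha)$, deform it vertically onto the broken line through the $\gamma_i(w)$. The interior of the path meets no root before the final moment, and by (T2) the integrand is bounded during the deformation. Cauchy's theorem and dominated convergence now express the original germ as a sum of segment integrals from $\gamma_{i-1}$ to $\gamma_i$. These segments are free of roots throughout $N$, so each summand extends to $N$.

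Covering a path by finitely many such balls proves (T1). It also shows that every continuation is a finite sum of segment integrals.

For (T2), the roots along $\pi$ are continuous semialgebraic functions on $Z$. They are bounded because $q_k$ is monic. Partition $Z$ into finitely many cells $Z_1$ on which all relations of the form "this root lies between those two" are constant. At one point of $Z_1$, write the given branch as a sum of segment integrals. The segments stay free of roots over $Z_1$, so the same sum represents the branch on all of $Z_1$. The segments have bounded length, and the integrands are bounded by (T2) on $Z_1\times(0,1)$. ∎

**Proposition 5.3.** *Suppose that a nonzero real polynomial $q$ vanishes on $\partial K$, and let $x_0,v\in\mathbb R^d$ be linearly independent. Arbitrarily close to $x_0$ there is a point $\hat x$ with the following property. For some tower, $A(\hat x+sv,t)$ agrees with a tame germ near each real point $(s,t)\in U_1$.*

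*Proof.* Start with coordinates $z_1=(x_0+sv)'\omega$ and $z_2=v'\omega$, completed by linear forms $z_3,\dots,z_d$ that do not depend on $s$. The determinant of this change is constant, and $\omega$ is a polynomial in $(s,z)$. Regard $q$ as a polynomial in $z$ over the field $\mathbb R(s)$.

For $k=d,d-1,\dots,1$, suppose that we have a nonzero polynomial in $z_1,\dots,z_k$. Substitute $z_i+\mu_iz_k$ for $z_i$, $i<k$, with small generic real constants $\mu_i$. The leading coefficient in $z_k$ becomes a nonzero element of $\mathbb R(s)$, and we divide by it. Let $q_k$ be the monic squarefree part of the result. Pass its discriminant in $z_k$, which is nonzero, to the next step.

Later substitutions preserve monicity and the relation between $q_k$ and its discriminant. Let $E$ contain the zeros and poles of all nonzero coefficients used. We obtain a tower in which $z_1=(\hat x+sv)'\omega$, with $\hat x$ close to $x_0$.

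Let $F_d(s,z)$ be the density of $\tilde\omega$ in the final coordinates, and define $F_{k-1}=\int_{\mathbb R}F_k\,dz_k$. Then $F_1(s,t)=A(\hat x+sv,t)$. We claim that $F_k$ agrees with a tame germ near each real point of $U_k$. For $k=d$, it is locally zero or the restriction of an entire function, so the claim holds.

Assume the claim for $k$. Near a real point of $U_{k-1}$ the roots of $q_k$ are simple, so the real roots stay real and the others stay nonreal. Between consecutive real roots, $F_k$ is analytic and therefore follows a single branch of a tame germ. On the unbounded intervals it vanishes, since it is analytic there and $K$ is bounded. Thus $F_{k-1}$ is a sum of segment integrals, and Lemma 5.2 completes the induction. ∎

## 6. Rigidity and Its Consequences

### 6.1. End of the Proof

*Proof of Theorem 3.2.* Assume statement 3. By Corollary 4.3 we may use (4) with $J=(0,1)$, and Lemma 3.3(a) applies. Take a line $x(s)=\hat x+sv$ and a tower from Proposition 5.3, with $\hat x$ and $v$ independent. Fix a real $s_0\notin E$.

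The germs of $a_j(x(s))$ at $s_0$ are algebraic over $\mathbb C(s)$. Together with $s$, they generate the function field of a compact connected Riemann surface $X$. Let $\xi_0\in X$ be the point corresponding to these germs. For $u\in(0,1)$, define the meromorphic functions

$$t_u=\sum_jf_j(u)\,a_j,\qquad b_u=\sum_j\partial_uf_j(u)\,a_j$$

on $X$. Let $S\subset X$ consist of the poles of the $a_j$ and the points over $E\cup\{\infty\}$. This set is finite and does not depend on $u$.

We claim that, for all but finitely many $u$, the function $b_u$ has no zero outside $S$. The value $t_u(\xi_0)$ is strictly increasing in $u$, so $q_1(s_0,t_u(\xi_0))\ne0$ for all but finitely many $u$. For such $u$, equation (1) and Proposition 5.3 give a tame germ $F$ with

$$F(s,t_u)\,b_u=1\quad\text{near }\xi_0.\tag{7}$$

Let $\xi\in X\setminus S$. Join $\xi_0$ to $\xi$ by a path in $X\setminus S$ that avoids the finitely many zeros of $q_1(s,t_u)$, except possibly at its end. Arrange that $s$ moves affinely on a short final open interval. On that interval, $(s,t_u)$ is a semialgebraic path in $U_1$ whose image is relatively compact in $Y\times\mathbb C$. Identity (7) continues along the path by (T1), and $F$ stays bounded at its end by (T2). Hence $b_u(\xi)\ne0$, proving the claim.

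The divisors of these $b_u$ are supported in $S$ and have degree zero. Their pole orders are bounded by those of the $a_j$. Only finitely many divisors meet these conditions, and two functions with the same divisor are proportional. So these $b_u$ lie in a finite union of complex lines in the span of the $a_j$, and by continuity all $b_u$ do. The curve $u\mapsto b_u$ avoids the origin because $b_u(\xi_0)>0$. Being connected, it lies in a single line.

The functions $a_j(x(s))$ are analytic on $\mathbb R$. It follows that, for each $u$, the ratio

$$\partial_uQ_x(u)\big/\partial_uQ_x(1/2)$$

is constant along the real line $x(s)$. This ratio is continuous in $x\neq0$, and our lines approximate every line that misses the origin. Since $d\ge2$, the ratio does not depend on $x$.

Integrating in $u$, we find that every $Q_x$ is an increasing affine function of one function $g$. Normalize $g$ to have mean zero and variance one. Then

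$$Q_x(u)=x'\bar\omega+\sqrt{x'\Sigma x}\;g(u),$$

where $\bar\omega$ and $\Sigma$ are the mean and covariance of $\tilde\omega$. All unit projections of $\Sigma^{-1/2}(\tilde\omega-\bar\omega)$ therefore have the same law. By the Cramér–Wold theorem, the law of this vector is orthogonally invariant. Its support is convex and hence a ball, so $K$ is an ellipsoid. ∎

### 6.2. Uniform Distributions

Assumption A holds for the uniform distribution on every convex body in dimension $d\ge2$. In particular, for the cube considered by Lagos et al., no finite combination of epsilon scalings reproduces CVaR on an interval of levels.

For the uniform distribution on $K$, the Ulam floating body is $\mathcal U(\mathrm{CVaR}_\delta)$. The convex floating body is

$$K_\delta=\{\omega:\ x'\omega\le Q_x(1-\delta)\text{ for all }x\ne0\}.$$

**Corollary 6.1.** *Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body, and let $\Delta\subseteq(0,1)$ be a nonempty open interval. Each of the following implies that $K$ is an ellipsoid.*

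1. *The support functions of its Ulam floating bodies for $\delta\in\Delta$ span a finite-dimensional space.*
2. *$K$ is centrally symmetric, $\Delta\subseteq(0,1/2)$, and the support functions of $K_\delta$, $\delta\in\Delta$, span a finite-dimensional space.*
3. *$\partial K$ is $C^1$, and each $K_\delta$, $\delta\in\Delta$, is a translate of a positive multiple of $K$.*

*Proof.* The first case is Theorem 3.2. In the other two it suffices to show that $K_\delta$ has support function $Q_x(1-\delta)$, since $\mathbb P$ then has finite rank on $1-\Delta$. For symmetric $K$ this is a theorem of Meyer and Reisner (1991).

In the third case, take a unit vector $x$ and a point of $K_\delta$ that maximizes $x'\omega$. By compactness of the sphere, some defining inequality is tight at this point. The outer unit normal there is unique, so this inequality is the one indexed by $x$. ∎

### 6.3. The Hypothesis on the Density

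We used that $p$ is entire, and not just analytic near $K$, only in Proposition 5.3. The following example shows that holomorphy on a prescribed bounded neighborhood of $K$ is not enough.

**Example 6.1.** Let $K$ be the unit ball of $\mathbb R^d$, $d\ge2$, and fix any $R>1$. Put $\alpha=(d+1)/2$ and $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$. For small $\epsilon>0$, define

$$p(\omega)=\frac1{\operatorname{vol}K}\sum_{n\ge0}\frac{(\alpha)_n}{(n!)^2}\,(-\epsilon\,\partial_1)^n(1-\omega'\omega)^n.$$

Let $M=1+(R+1)^2$. On the complex ball of radius $R$, Cauchy's estimates give $|\partial_1^n(1-\omega'\omega)^n|\le n!\,M^n$. So $p$ is holomorphic there, and

$$|p\operatorname{vol}K-1|\le(1-\epsilon M)^{-\alpha}-1.$$

In particular, $p>0$ on $K$ for small $\epsilon$.

Let $\tilde z$ be one coordinate of a uniform point of $K$. Integration over hyperplanes shows that each one-dimensional marginal of

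$$\frac{(\alpha)_n}{n!\operatorname{vol}K}\,(1-|\omega|^2)_+^n$$

is $(1-t^2)^n$ times the density of $\tilde z$. Integrating the $n$th term of $p$ by parts $n$ times produces no boundary terms. Hence

$$\int_Ke^{ix'\omega}p(\omega)\,d\omega=\sum_{n\ge0}\frac{(i\epsilon x_1)^n}{n!}\,\mathbb E\big[(1-\tilde z^2)^ne^{i|x|\tilde z}\big]=\mathbb E\,e^{i(|x|\tilde z+\epsilon x_1(1-\tilde z^2))}.$$

Thus $p\mathbf 1_K$ is a probability density. For $\epsilon<1/2$, the function $|x|z+\epsilon x_1(1-z^2)$ increases on $[-1,1]$. If $g$ is the quantile function of $\tilde z$, we therefore have

$$Q_x(u)=|x|\,g(u)+\epsilon x_1\big(1-g(u)^2\big).$$

Every support function $\mathrm{CVaR}_\delta(x'\tilde\omega)$ lies in the span of $|x|$ and $x_1$. However, the distribution is not elliptical, because its mean is not the center of its support.

## References

Bierstone, E., Milman, P.D., 2004. Resolution of singularities in Denjoy–Carleman classes. Selecta Mathematica 10, 1–28.

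Bochnak, J., Coste, M., Roy, M.-F., 1998. Real Algebraic Geometry. Springer.

Boman, J., Quinto, E.T., 1987. Support theorems for real-analytic Radon transforms. Duke Mathematical Journal 55, 943–948.

Eaton, M.L., 1981. On the projections of isotropic distributions. Annals of Statistics 9, 391–400.

Hörmander, L., 1990. The Analysis of Linear Partial Differential Operators I, 2nd ed. Springer.

Huang, H., Slomka, B.A., Werner, E.M., 2019. Ulam floating bodies. Journal of the London Mathematical Society 100, 425–446.

Koldobsky, A., Merkurjev, A., Yaskin, V., 2017. On polynomially integrable convex bodies. Advances in Mathematics 320, 876–886.

Lagos, G., Espinoza, D., Moreno, E., Vielma, J.P. Restricted risk measures and robust optimization. Preprint.

Meyer, M., Reisner, S., 1991. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. Geometriae Dedicata 37, 327–337.

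Molchanov, I., Turin, R., 2021. Convex bodies generated by sublinear expectations of random vectors. arXiv:2006.02186.

Nilsson, N., 1964. Some growth and ramification properties of certain integrals on algebraic manifolds. Arkiv för Matematik 5, 463–476.

Rudin, W., 1962. Division in algebras of infinitely differentiable functions. Journal of Mathematics and Mechanics 11, 797–809.

Schütt, C., Werner, E., 1994. Homothetic floating bodies. Geometriae Dedicata 49, 335–348.

Shan, J., 2026. Algebraically integrable smooth convex bodies. arXiv:2610.19660.

Stancu, A., 2026. The homothety conjecture for centrally symmetric planar convex bodies and bodies of revolution. arXiv:2612.31613.

Vassiliev, V.A., 2015. Newton's lemma XXVIII on integrable ovals in higher dimensions and reflection groups. Bulletin of the London Mathematical Society 47, 290–300.

Werner, E.M., Ye, D., 2011. On the homothety conjecture. Indiana University Mathematics Journal 60, 1–20.

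Yaskin, V., Zawalski, B., 2023. On separably integrable symmetric convex bodies. arXiv:2306.17127.
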